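# Exponential Decay of Sensitivity in Dynamic Optimization under Mesh Refinement and State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential decay of sensitivity (EDS) means that a data perturbation at one stage of a dynamic optimization problem has an exponentially small effect on distant stages. Shin and Zavala derived EDS from controllability and observability at a fixed step size and left mesh refinement open. We prove local EDS for nonlinear, time-varying problems with a rate, a prefactor and a neighborhood that depend neither on the horizon nor on the constant step size. We assume uniform smoothness, stabilizability, detectability and sign conditions on the Lagrangian Hessian.

For small steps, the result extends to state constraints of regular relative degree $q$, imposed after a fixed initial interval, with arbitrary active sets. Here we also assume bounded multipliers and stabilizable zero dynamics. The extension covers every $q$ for Euler's scheme in normal-form coordinates, and every odd $q$ for the zero-order hold.

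The parity restriction reflects a real obstruction. Consider controllable, observable, time-invariant linear-quadratic problems with one input, one constrained output $c^\top x$, and zero-order hold. We show that primal EDS holds uniformly if and only if no invariant zero lies on the imaginary axis and either $q$ is odd or $c^\top A^qB\neq0$.

## 1. Introduction

We consider the dynamic optimization (DO) problem with step size $h\in(0,1]$:

$$\min_z\ \sum_{i=-1}^N h_i\,\ell_i(z_i;d_i)\tag{1a}$$

$$\text{s.t.}\quad x_0=f_{-1}(u_{-1};d_{-1}),\qquad x_{i+1}=x_i+hf_i(z_i;d_i)\quad(0\le i<N),\tag{1b}$$

$$c_i(x_{i+1})[k]\le0\quad((i,k)\in\mathcal A).\tag{1c}$$

Stage $i\ge0$ starts at time $t_i=ih$. It has a state $x_i\in\mathbb R^{n_x}$, a control $u_i$ and data $d_i$, and we write $z_i=[x_i;u_i]$. At the two ends we set $z_{-1}=u_{-1}$, $t_{-1}=0$ and $z_N=x_N$. The weights are $h_{-1}=h_N=1$ and $h_i=h$ otherwise. All functions are $C^2$, and no convexity is built into the formulation. Every one-step discretization of a differential equation has the form (1b).

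The vector $u_{-1}$ parametrizes the free part of the initial state. It is empty in model predictive control and is the whole state in moving horizon estimation. The functions $c_i$ have $n_c\ge0$ components, and $\mathcal A$ is any set of pairs $(i,k)$ with $t_i\ge1$ and $i<N$. Without such an initial gap, an arbitrarily small change of $x_0$ can destroy feasibility. The length of the gap only fixes the unit of time.

Shin and Zavala (2021) treat $h=1$ and $n_c=0$. They assume uniform controllability and observability, bounded system matrices and sign conditions on the Hessian. They conclude that, near the base data, the primal-dual solution satisfies

$$|w_i(d)-w_i(d')|\le\Upsilon\sum_j\rho^{|i-j|}|d_j-d_j'|,\tag{2}$$

with $\Upsilon$ and $\rho<1$ independent of $N$. This is *exponential decay of sensitivity* (EDS). Their constants depend on the number of steps needed to control and observe the system, which grows like $1/h$ under refinement. Their neighborhood may also shrink with $N$. They name mesh refinement and the link to continuous time as future work.

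We measure decay in physical time. For $\omega>0$, let $\|v\|_t^2=\sum_ih_ie^{-2\omega|t_i-t|}|v_i|^2$. We seek the estimate

$$\|w(d)-w(d')\|_t\le\Upsilon\,\|d-d'\|_t\qquad\text{for all }t,\tag{3}$$

with $\Upsilon$ and $\omega$ independent of both $N$ and $h$. For $h=1$, (3) implies (2). Our contributions are as follows.

1. Under mesh-scaled regularity conditions, (3) holds on a maximum-norm ball of data whose radius is also independent of $N$ and $h$ (Theorem 1). Without constraints, these conditions follow from smoothness, Hessian sign conditions, stabilizability and detectability (Corollary 1). For Euler's scheme, they follow from hypotheses on the continuous-time problem (Corollary 2).
2. For small $h$, the same conclusion holds with state constraints of regular relative degree $q$, bounded multipliers and stabilizable zero dynamics (Corollary 3). We allow any $q$ for Euler's scheme in normal-form coordinates, and any odd $q$ for the zero-order hold. Neither strict complementarity nor any structure of the active set is needed.
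3. For controllable, observable, time-invariant linear-quadratic problems with one input and one constrained output, we determine exactly when the zero-order hold preserves primal EDS (Theorem 2). It fails for the double integrator with a position bound.

At a fixed step size, EDS was studied by Na and Anitescu (2020), and globally for strongly convex costs by Lin et al. (2021). Shin et al. (2023) use stabilizability and detectability. Huang and Song (2026) and Pal et al. (2026) obtain horizon-independent neighborhoods around steady states. Inequality constraints appear in Xu and Anitescu (2018) and Shin et al. (2022). The latter work needs a uniform lower bound on the singular values of the active constraint Jacobian, which is lost on a state-constrained arc as $h\to0$.

In continuous time and without constraints, EDS is established by Grüne et al. (2020, 2021) and Zhao et al. (2025). The nonlinear result of Grüne et al. (2021) is the closest predecessor of the unconstrained case of Theorem 1. To our knowledge, none of these works gives estimates that are uniform under mesh refinement.

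Several of our tools are borrowed. Conjugation with exponential weights goes back to Combes and Thomas (1973) and was used for EDS by Grüne et al. Integrated state constraint multipliers are classical (Hager, 1979; Bonnans and Hermant, 2009). The fixed-point scheme follows Robinson (1980). Its two-norm form is due to Dontchev and Hager (1998, 2001) for first-order constraints and to Hermant (2009) for second-order constraints, on fixed horizons. The asymptotics of sampled zeros are known (Åström et al., 1984; Hagiwara et al., 1993; Błachuta, 1999), and we rederive what we need.

*Basic Notation:* The Euclidean norm is $|\cdot|$, $v[k]$ is a component of $v$, and $M^+$ is the pseudoinverse of $M$. For sequences, $\langle v,v'\rangle=\sum_ih_iv_i^\top v_i'$, with norm $\|\cdot\|$. Gradients and adjoints of maps on sequences refer to this inner product. We set $|v|_\infty=\max_i|v_i|$ and $\|v\|_*=\sup_t\|v\|_t$. A constant is *uniform* if it does not depend on $N$ or $h$, and $C$ denotes a uniform constant that may change between occurrences. We fix a smooth function $\zeta:\mathbb R\to[0,1]$ with $\zeta=0$ on $(-\infty,1/2]$ and $\zeta=1$ on $[1,\infty)$. A function $\psi$ of time acts on sequences by multiplying stage $i$ by $\psi_i=\psi(t_i)$.

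## 2. Main Results

### 2.1 Exponential Decay of Sensitivity

Extend sequences $y=(y_0,\dots,y_{N-1})$ by zero to negative indices, and put

$$(\Delta y)_i=(y_i-y_{i-1})/h,\qquad \pi=I+\Delta,\qquad\mathcal P=\pi^q .$$

The operator $\pi^{-1}$ is convolution with the positive kernel $h(1+h)^{-j-1}$, $j\ge0$, which has mass one. Hence $\|\Delta^ky\|\le2^q\|\mathcal Py\|$ for $k\le q$.

**Definition 1 (Order).** The constraints have order $q\ge1$ if there are $C^2$ functions $g_{ij}$ such that, along trajectories of (1b), the sequence $y_i=c_i(x_{i+1})$ satisfies

$$(\mathcal Py)_i=g_i(z;d):=\sum_{j=\max(0,i-q+1)}^ig_{ij}(z_j;d_j).$$

The substance of this definition lies in the uniform bounds imposed on $g_{ij}$ below. If $n_c=0$, we take $q=1$ and omit $g$ and its multiplier.

We replace (1c) by the equivalent condition $\mathcal P^{-1}g\le0$ on $\mathcal A$. Let $(\mathcal Dx)_{-1}=x_0$ and $(\mathcal Dx)_i=(x_{i+1}-x_i)/h$. For $w=(z,\lambda,\eta)$, define

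$$\mathsf H(w;d)=\sum_ih_i\ell_i+\langle\lambda,f\rangle+\langle\eta,g\rangle,\qquad\mathcal L=\mathsf H-\langle\lambda,\mathcal Dx\rangle .$$

The Karush–Kuhn–Tucker (KKT) conditions read

$$\nabla_w\mathcal L(w;d)\in\mathcal N(w).\tag{4}$$

Here $\mathcal N(w)$ consists of the vectors $(0,0,\mathcal Py)$ such that $y$ and $\mu:=\mathcal P^*\eta$ satisfy, entrywise,

$$\mu=0\ \text{ off }\mathcal A,\qquad\mu\ge0,\quad y\le0,\quad\mu y=0\ \text{ on }\mathcal A .$$

The ordinary multipliers of (1c) are $h\mu_i$. If $n_c=0$, then $\lambda$ is the ordinary costate. At a KKT point $w^\star$ for base data $d^\star$, write

$$\mathcal M:=\nabla^2_{ww}\mathcal L(w^\star;d^\star)=\begin{bmatrix}\mathcal H&\mathcal J^*&\mathcal G^*\\\mathcal J&0&0\\\mathcal G&0&0\end{bmatrix}.$$

The operator $\mathcal H$ is block diagonal with blocks $\mathcal H_i$. The operator $\mathcal J$ contains $-\mathcal D$, whose norm grows like $1/h$. The following are mesh-scaled versions of the three conditions of Shin and Zavala (2021).

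**Definition 2 (Uniform regularity).** Let $L,\gamma,\beta>0$, and let $\theta$ be nondecreasing with $\theta(0+)=0$.

- *uBLH (bounded Lagrangian Hessian).* The blocks $\partial(\nabla_w\mathsf H)_i/\partial(w_j,d_j)$ have norm at most $L$ at $(w^\star,d^\star)$. They differ from these values by at most $\theta(\varrho)$ when $|w-w^\star|_\infty,|d-d^\star|_\infty\le\varrho$.
- *uSOSC (second-order sufficiency).* $\langle z,\mathcal Hz\rangle\ge\gamma\|z\|^2$ on $\ker\mathcal J$.
- *uLICQ (constraint independence).* For all $(r^\lambda,r^\eta)$ there is $z$ with $\mathcal Jz=r^\lambda$, $\ \mathcal P^{-1}(\mathcal Gz-r^\eta)=0$ on $\mathcal A$, and $\beta\|z\|\le\|(r^\lambda,r^\eta)\|$.

The blocks in uBLH vanish for $|i-j|\ge q$, and the off-diagonal ones couple only stages of weight $h$.

**Assumption 1.** The constraints have order $q$, and $w^\star$ is a KKT point at which uBLH, uSOSC and uLICQ hold. If $n_c>0$, then $|\eta^\star|_\infty\le L$. If in addition $q=1$, then $|\mu^\star|_\infty\le L$.

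In this subsection, $C$ depends only on $L,\gamma,\beta,q,n_c$. By uLICQ, every $z$ lies within $\|\mathcal Jz\|/\beta$ of $\ker\mathcal J$. Together with uSOSC, this gives

$$\tfrac\gamma2\|z\|^2\le\langle z,\mathcal Hz\rangle+C\|\mathcal Jz\|^2\qquad\text{for all }z.\tag{5}$$

We use the smooth weight $\chi^t(s)=1/\cosh(\omega(s-t))$, which satisfies $\|v\|_t\le\|\chi^tv\|\le2\|v\|_t$.

**Lemma 1.** Let $0<\omega\le1/2$, and let $\psi$ be $\chi^t$ or $1/\chi^t$. With $C$ independent of $\omega$ and $t$,

$$\|\psi^{-1}\mathcal P\psi\mathcal P^{-1}-I\|+\|\psi^{-1}\mathcal M\psi-\mathcal M\|\le C\omega,\qquad\|\mathcal P\zeta y\|\le C\|\mathcal Py\|.$$

*Proof.* We have $|\psi^{(l)}|\le C\omega\psi$ for $1\le l\le q$. Thus, for $|i-j|\le q$, we get $\psi_j/\psi_i=1+O(\omega h)$ and $|(\Delta^l\psi)_j|\le C\omega\psi_i$, where differences of $\psi$ use its values on the grid $h\mathbb Z$. The Leibniz formula

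$$\Delta^k(\psi y)_i=\sum_{l=0}^k\binom kl(\Delta^l\psi)_{i-k+l}(\Delta^{k-l}y)_i$$

then gives $\|\psi^{-1}\Delta^k\psi y-\Delta^ky\|\le C\omega\|\mathcal Py\|$. Summing over $k$ with binomial coefficients proves the bound for $\mathcal P$. The same formula proves the bound for $\zeta$.

The sequence $\psi^{-1}\mathcal D\psi x-\mathcal Dx$ vanishes at stage $-1$ and equals $(\psi_{i+1}/\psi_i-1)x_{i+1}/h$ at stage $i\ge0$. Its norm is therefore at most $C\omega\|x\|$. Taking adjoints handles $\mathcal D^*$. The rest of $\mathcal M$ is banded with bounded blocks. ∎

We next study the linearized KKT conditions

$$\nabla_w\mathcal L(w^\star;d^\star)+\mathcal M(w-w^\star)-r\in\mathcal N(w).\tag{6}$$

**Lemma 2.** Under Assumption 1, (6) has a unique solution $\mathcal S(r)$ for every $r$, and $\mathcal S(0)=w^\star$. There is $\omega\in(0,1/2]$, depending only on $L,\gamma,\beta,q,n_c$, such that

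$$\|\mathcal S(r)-\mathcal S(r')\|_t\le C\|r-r'\|_t\qquad\text{for all }r,r',t.$$

*Proof.* System (6) is the KKT system of a quadratic program with affine constraints. The program is feasible by uLICQ and strongly convex on its feasible set by uSOSC, so a solution exists. The difference of two solutions, again written $w,y,\mu,r$, satisfies

$$\mathcal Mw-(0,0,\mathcal Py)=r,\qquad\mu=\mathcal P^*\eta=0\text{ off }\mathcal A,\qquad\mu y\ge0\text{ entrywise}.\tag{7}$$

We first show that (7) implies $\|w\|\le C\|r\|$, which also proves uniqueness. Let $\bar z$ be given by uLICQ for the right-hand side $(\lambda,\eta)$. Since $\mu$ vanishes off $\mathcal A$, we have $\langle\eta,\mathcal G\bar z\rangle=\|\eta\|^2$. Pairing the first row of (7) with $\bar z$ gives $\|(\lambda,\eta)\|\le C(\|z\|+\|r\|)$. Pairing it with $z$ gives

$$\langle z,\mathcal Hz\rangle=\langle z,r^z\rangle-\langle\lambda,r^\lambda\rangle-\langle\eta,r^\eta\rangle-\langle\mu,y\rangle\le\|w\|\|r\|.$$

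By (5), $\|w\|^2\le C(\|w\|\|r\|+\|r\|^2)$, and the claim follows.

Now let $\chi=\chi^t$. We put the weight on $y$ and $\mu$, because this preserves the last two conditions in (7):

$$\tilde y=\chi y,\qquad\tilde\eta=(\mathcal P^*)^{-1}\chi\mu,\qquad\tilde w=(\chi z,\chi\lambda,\tilde\eta).$$

Since $\tilde\eta=(\chi^{-1}\mathcal P\chi\mathcal P^{-1})^*\chi\eta$, Lemma 1 gives $\|\tilde\eta-\chi\eta\|\le C\omega\|\chi\eta\|$. It also gives $\|\mathcal P\tilde y-\chi\mathcal Py\|\le C\omega\|\mathcal P\tilde y\|$. For small $\omega$, the third row of (7) therefore yields

$$\|\mathcal P\tilde y-\chi\mathcal Py\|\le C\omega\|\chi\mathcal Py\|\le C\omega(\|\chi w\|+\|\chi r\|).$$

Multiply the equation in (7) by $\chi$ and use these bounds, Lemma 1 and $\|\mathcal G\|\le C$. We find that $(\tilde w,\tilde y)$ satisfies (7) with a right-hand side of norm at most $C\|\chi r\|+C\omega\|\chi w\|$. The unweighted estimate gives $\|\chi w\|\le C\|\chi r\|+C\omega\|\chi w\|$. It remains to choose $\omega$ with $C\omega\le1/2$. ∎

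We fix this $\omega$, so that $\|v\|_*\le C|v|_\infty$. The nonlinear problem requires pointwise bounds that do not deteriorate as $h\to0$.

**Lemma 3.** Under Assumption 1:

(i) The $x$- and $\lambda$-components of $(\mathcal S(r)-\mathcal S(r'))_i$ are bounded by $C\|r-r'\|_{t_i}$.

(ii) If $\|r\|_*\le1$, then $|\mathcal S(r)-w^\star|_\infty\le C(|r|_\infty+\|r\|_*^{2/3})$.

(iii) If $n_c=0$, then $|(\mathcal M^{-1}r)_i|\le C\big(|r_i|+\sum_jh_je^{-\omega|t_i-t_j|}|r_j|\big)$.

*Proof.* (i) In the notation of (7), Lemma 2 gives $\|\mathcal Dx\|_t+\|\mathcal D^*\lambda\|_t\le C\|r\|_t$. Iterate

$$x_{i+1}=(1-h)x_i+h\big(x_i+(\mathcal Dx)_i\big),\qquad\lambda_{i-1}=(1-h)\lambda_i+h\big(\lambda_i+(\mathcal D^*\lambda)_i\big),$$

starting from $x_0=(\mathcal Dx)_{-1}$ and $\lambda_{N-1}=(\mathcal D^*\lambda)_N$. Since $(1-h)^j\le e^{-jh}$ and $\omega\le1/2$, the Cauchy–Schwarz inequality proves (i).

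Before turning to (ii) and (iii), we bound the controls. For $0\le j<N$, let $R_j$ and $S_j$ be the $uu$- and $xu$-blocks of $\mathcal H_j$, and let $B_j=\nabla_uf_j$. Test (5) with $u_j=v$, with $x_i=h(1-h)^{i-j-1}B_jv$ for $i>j$, and with all other entries zero. Then $\|x\|+\|\mathcal Jz\|\le Ch|v|$, so

$$\tfrac\gamma2h|v|^2\le hv^\top R_jv+Ch^2|v|^2.$$

Hence $R_j\succeq\gamma I/4$ when $h\le h_1$, for a uniform $h_1>0$.

If $h>h_1$, then $|v_i|\le h_1^{-1/2}\|v\|_{t_i}$ for every sequence $v$, and (ii) and (iii) follow from Lemma 2. We therefore assume $h\le h_1$. The control rows of (7) give

$$|u_i|\le C(|x_i|+|\lambda_i|+|\eta|_\infty+|r_i|)\qquad(0\le i<N).\tag{8}$$

The entry $u_{-1}$ has weight one and is bounded by Lemma 2.

(ii) Let $\eta$ now denote the multiplier in $\mathcal S(r)$, and put $\varepsilon=\|r\|_*$. By (i) and (8), it suffices to prove $|\eta-\eta^\star|_\infty\le C\varepsilon^{2/3}$. We argue for one component. Set $\nu=\pi^*\eta=(\pi^*)^{1-q}\mu\ge0$, and define $\nu^\star$ likewise.

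If $q\ge2$, the kernel of $\pi^{1-q}$ is

$$h^{q-1}\tbinom{j+q-2}{q-2}(1+h)^{-j-q+1}\le Che^{-jh/2}.$$

Since $\mu\ge0$ is supported where $\zeta=1$, and $|\mathcal P(\zeta\chi^{t})|\le C\chi^{t}$ entrywise, we obtain

$$\nu_i\le C\langle\mu,\zeta\chi^{t_i}\rangle=C\langle\eta,\mathcal P(\zeta\chi^{t_i})\rangle\le C\|\eta\|_*\le C .$$

The same bound holds for $\nu^\star$. If $q=1$, then $\nu^\star=\mu^\star\le L$, and $\nu_i=\nu_i^\star=0$ for $t_i<1$. In both cases, $\nu-\nu^\star\ge-C$ everywhere and $\nu_i-\nu^\star_i\le C$ for $t_i<1$.

Put $v=\eta-\eta^\star$ and $v_N=0$. Then $v_{i+1}=(1+h)v_i-h(\nu_i-\nu_i^\star)$. For $0\le t_j-t_l\le1$, this gives

$$v_j\le(1+h)^{j-l}v_l+C(t_j-t_l).\tag{9}$$

If also $t_j\le1$, the reverse inequality holds with $-C$ in place of $C$.

Let $\sigma=\varepsilon^{2/3}/4$, and recall that $\|v\|_*\le C\varepsilon$. If $h\ge\sigma$, then $|v|_\infty\le C\varepsilon/\sqrt\sigma$. Otherwise, every subinterval of $[0,t_N]$ of length $\sigma$ contains a node at which $|v|\le C\varepsilon/\sqrt\sigma$. Compare $v_i$ with such nodes:

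- Inequality (9) with a later node, or with $N$, bounds $v_i$ from below.
- If $t_i\ge\sigma$, inequality (9) with an earlier node bounds $v_i$ from above.
- If $t_i<\sigma$, the reverse inequality with a later node, or with $N$, bounds $v_i$ from above.

Thus $|v|_\infty\le C(\varepsilon/\sqrt\sigma+\sigma)\le C\varepsilon^{2/3}$.

(iii) By (i) and (8), $|(\mathcal M^{-1}r)_i|\le C(|r_i|+\|r\|_{t_i})$. By linearity, we may assume that $r$ is supported at one stage $j$. For $j\in\{-1,N\}$, this bound is already the claim. Otherwise, define $\bar w$ by $u_j=R_j^{-1}r_j^u$ and

$$x_i=h(1-h)^{i-j-1}(B_ju_j-r^\lambda_j)\quad(i>j),\qquad\lambda_i=h(1-h)^{j-i-1}(S_ju_j-r_j^x)\quad(i<j),$$

with all other entries zero. The residual $r-\mathcal M\bar w$ vanishes at stage $j$ and is at most $Che^{-|t_i-t_j|}|r_j|$ at stage $i$. Applying the first bound to this residual gives

$$|(\mathcal M^{-1}r-\bar w)_i|\le Che^{-\omega|t_i-t_j|}|r_j|.$$

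The vector $\bar w$ itself satisfies the bound in (iii), so (iii) follows. ∎

**Theorem 1.** Under Assumption 1, there are $\Upsilon,\omega>0$, depending only on $L,\gamma,\beta,q,n_c$, and $\epsilon,\varrho>0$, depending also on $\theta$, with the following properties.

(a) If $|d-d^\star|_\infty\le\epsilon$, there is exactly one KKT point $w(d)$ with $|w(d)-w^\star|_\infty\le\varrho$. Its primal part is a strict local minimizer of (1).

(b) For any two such data $d,d'$, estimate (3) holds, and

$$|x_i(d)-x_i(d')|+|\lambda_i(d)-\lambda_i(d')|\le\Upsilon\|d-d'\|_{t_i}.$$

(c) If $n_c=0$, then moreover

$$|w_i(d)-w_i(d')|\le\Upsilon\Big(|d_i-d_i'|+\sum_jh_je^{-\omega|t_i-t_j|/2}|d_j-d_j'|\Big).$$

*Proof.* Define

$$\mathcal R(w;d)=\nabla_w\mathcal L(w^\star;d^\star)+\mathcal M(w-w^\star)-\nabla_w\mathcal L(w;d).$$

Then (4) is equivalent to $w=\mathcal S(\mathcal R(w;d))$. The operator $\mathcal D$ cancels in $\mathcal R$. Write $\theta=\theta(\varrho)$. For small $\varrho$, uBLH gives

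$$\|\mathcal R(w;d)-\mathcal R(w';d')\|_t\le C\big(\theta\|w-w'\|_t+\|d-d'\|_t\big)\tag{10}$$

on the maximum-norm balls of radius $\varrho$. The same bound holds for $\|\cdot\|_*$ and $|\cdot|_\infty$.

Take $\epsilon=\varrho^3$ and

$$\mathbb W=\{w:\ |w-w^\star|_\infty\le\varrho,\ \|w-w^\star\|_*\le\varrho^2\}.$$

For $w\in\mathbb W$ and $|d-d^\star|_\infty\le\epsilon$, Lemmas 2 and 3(ii) show that $w^+=\mathcal S(\mathcal R(w;d))$ satisfies

$$\|w^+-w^\star\|_*\le C(\theta+\varrho)\varrho^2,\qquad|w^+-w^\star|_\infty\le C(\theta\varrho+\varrho^{4/3}).$$

For small $\varrho$, the map $w\mapsto w^+$ therefore sends $\mathbb W$ into itself. By (10), it is a contraction in $\|\cdot\|_*$. Its fixed point is $w(d)$.

By Lemma 2 and (10), any two KKT points in the ball of radius $\varrho$ satisfy

$$\|w-w'\|_t\le\tfrac12\|w-w'\|_t+C\|d-d'\|_t .$$

This proves uniqueness and (3). Lemma 3(i) gives the rest of (b). At $w(d)$, the operators $\mathcal H$ and $\mathcal J$ differ from their base values by at most $C\theta$ in norm. By (5), the Hessian remains positive definite on the kernel of the linearized dynamics. Hence $z(d)$ is a strict local minimizer.

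For (c), let $K_\omega$ be the matrix with entries $h_je^{-\omega|t_i-t_j|}$. Put $a_i=|w_i(d)-w_i(d')|$ and $\delta_i=|d_i-d_i'|$. When $n_c=0$, (10) holds stage by stage, so Lemma 3(iii) gives

$$a\le C(I+K_\omega)(\theta a+\delta)$$

entrywise. Let $b=(I+K_{\omega/2})\delta$, which is positive if $d\ne d'$. Since $K_\omega K_{\omega/2}\le CK_{\omega/2}$ entrywise, we have $(I+K_\omega)b\le Cb$. The number $M=\max_ia_i/b_i$ thus satisfies $M\le C\theta M+C$. For small $\varrho$, this gives $M\le C$. ∎

### 2.2 Regularity from System-Theoretic Properties

Let $A_i=\nabla_xf_i$ and $B_i=\nabla_uf_i$ at the base point, and consider the linearized system

$$x_{j+1}=x_j+h(A_jx_j+B_ju_j).$$

Fix uniform constants $\tau,K,\alpha>0$. A *window* is a range $[i,i+n]\subset[0,N]$ with $n=\lceil\tau/h\rceil$. Sums over a window run over $i\le j<i+n$. The following conditions are in the spirit of Anderson and Moore (1981).

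**Definition 3.** The pair $(A_j,B_j)$ is *uniformly stabilizable* if, on every window, each $x_i$ can be steered to a state with $|x_{i+n}|\le\frac12|x_i|$ by controls with $\sum h|u_j|^2\le K|x_i|^2$.

**Definition 4.** Let $Q_j\succeq0$. For a motion with $u=0$ on a window, put $Y^2=\sum hx_j^\top Q_jx_j$. The pair $(A_j,Q_j)$ is *uniformly detectable* if always $|x_{i+n}|\le\frac12|x_i|+KY$. It is *uniformly observable* if always $|x_i|\le KY$.

For bounded matrices, a uniform lower bound on the controllability Gramian implies stabilizability. A uniform lower bound on the observability Gramian is the same as observability, and it implies detectability.

**Lemma 4.** Assume uBLH. Suppose that $\mathcal H_i\succeq\operatorname{diag}(Q_i,\alpha I)$ for $0\le i<N$, that $\mathcal H_{-1},\mathcal H_N\succeq0$, and that $(A_i,Q_i)$ is uniformly detectable. Suppose also that one of the following holds:

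- $\mathcal H_{-1}\succeq\alpha I$, which is vacuous if $u_{-1}$ is empty;
- $B_{-1}^\top B_{-1}\succeq\alpha I$, $N\ge n$, and $(A_i,Q_i)$ is uniformly observable.

Then uSOSC holds with a uniform $\gamma$.

*Proof.* Let $z\in\ker\mathcal J$. Split the horizon into consecutive windows, the last possibly incomplete. Let $Y_k^2$ be the sum of $h(x_j^\top Q_jx_j+\alpha|u_j|^2)$ over the $k$th window. By Gronwall's inequality, on that window $x$ differs by at most $CY_k$ from the motion with $u=0$ that starts at $x_{kn}$. Thus $|x_j|\le C(|x_{kn}|+Y_k)$ there. On complete windows, detectability gives

$$|x_{(k+1)n}|\le\tfrac12|x_{kn}|+CY_k.$$

Either alternative gives $|u_{-1}|^2+|x_0|^2\le C\langle z,\mathcal Hz\rangle$. Since $\sum_kY_k^2\le\langle z,\mathcal Hz\rangle$, summation yields $\|z\|^2\le C\langle z,\mathcal Hz\rangle$. ∎

**Lemma 5.** Suppose that $(A_i,B_i)$ is uniformly bounded and uniformly stabilizable. Then for every $r$ there is $z$ with $u_{-1}=0$, $\mathcal Jz=r$ and $\|z\|\le C\|r\|$.

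*Proof.* Set $x_0=-r_{-1}$. On each complete window, use the controls that Definition 3 assigns to the current state. On the last incomplete window, use $u=0$. Let $Y_k$ be the norm of $r$ on the $k$th window. The two displayed state bounds in the preceding proof hold again, and the controls on that window have norm at most $C|x_{kn}|$. Summation gives the claim. ∎

**Corollary 1.** Let $n_c=0$. Suppose that, at a KKT point, uBLH and the hypotheses of Lemmas 4 and 5 hold with uniform $L$ and $\theta$. Then the conclusions of Theorem 1 hold with $\Upsilon,\omega,\epsilon,\varrho$ independent of $N$ and $h\in(0,1]$.

*Proof.* Lemma 4 gives uSOSC, and Lemma 5 gives uLICQ. ∎

This contains the main result of Shin and Zavala (2021) for horizons that contain a window. Take $h=1$ and $\ell_{-1}=0$. Represent their initial condition $Tx_0=d_{-1}$ by $f_{-1}=T^+d_{-1}+Zu_{-1}$, where the columns of $Z$ are an orthonormal basis of $\ker T$. Their hypotheses then give Lemma 5 and the second alternative of Lemma 4. Their initial multiplier is $\pm(T^+)^\top\lambda_{-1}$. They do not assume a uniform $\theta$, but a $\theta$ exists for each $N$, and it affects only the neighborhood.

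The hypotheses can also be checked once, in continuous time.

**Corollary 2.** Let $\ell,\phi,\ell_f$ be $C^3$, and let $(z^c,\lambda^c)$ solve the Pontryagin equations of

$$\min\int_0^{t_f}\ell(z;d^c(t))\,dt+\ell_f(x(t_f)),\qquad\dot x=\phi(z;d^c(t)),\quad x(0)\text{ given}.$$

Assume the following, with constants independent of $t_f\ge\tau$:

- $z^c,\lambda^c,d^c$ are bounded and Lipschitz.
- Along the extremal, $\nabla^2\ell_f\succeq0$ and $\nabla^2_{zz}(\ell+\lambda^\top\phi)\succeq\operatorname{diag}(Q(t),\alpha I)$, with $Q\succeq0$ Lipschitz.
- On every interval of length $\tau$, the controllability Gramian of the linearization and its observability Gramian with weight $Q$ are $\succeq\alpha I$.

Then, for $h=t_f/N\le h_0$, the Euler discretization with sampled data has a KKT point within $Ch$ of the extremal at every node. The conclusions of Theorem 1 hold around this point, and all constants are independent of $h$ and $t_f$.

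*Proof.* Sample the extremal at the nodes, and choose $\lambda_{-1}$ to satisfy the equation for $x_0$. The resulting point satisfies (4) up to a residual of maximum norm $Ch$. Enlarge the data by parameters that add a linear term to $\ell_i$ and a constant to $f_i$. The sampled point is then an exact KKT point for parameter values of size $Ch$.

The discrete Gramians differ from the continuous ones by at most $Ch$, so Corollary 1 applies for small $h$. When $Ch\le\epsilon/2$, we may set the added parameters to zero. By Theorem 1(c), this moves the solution by at most $Ch$. ∎

We now turn to state constraints. Consider $\dot x=\phi(t,z;d)$ with the constraint $c(t,x)\le0$ imposed at the nodes. Put

$$c^0=c,\qquad c^{k+1}=\partial_tc^k+\nabla_xc^k\,\phi.$$

**Assumption 2.** The functions $c^0,\dots,c^{q-1}$ do not depend on $(u,d)$. The functions $\phi,c^0,\dots,c^q$ and their derivatives up to order three are uniformly bounded on a tube of uniform width around the base trajectory. One of the following schemes is used.

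- **(Z)** Zero-order hold: $u$ and $d$ are constant on each step, and the differential equation is integrated exactly.
- **(E)** Euler's scheme, in coordinates in which $c^0,\dots,c^{q-1}$ are linear in $x$ and independent of $t$.

We take $c_i=\zeta(t_{i+1})c(t_{i+1},\cdot)$, which does not change (1c). Let $M_k$ be the cardinal B-spline on $[0,k]$ with unit mass, and let $M_0$ be the unit point mass at $0$. If $y_i=y(t_{i+1})$ and $y$ has $k$ bounded derivatives, then

$$(\Delta^ky)_i=\int M_k(s)\,y^{(k)}(t_{i+1}-sh)\,ds.\tag{11}$$

Under (Z), apply (11) to $y(t)=\zeta(t)c(t,x(t))$. The part of the integral that comes from step $j$ is a smooth function of $(z_j,d_j)$. Under (E), the $k$th difference of $c(x_{i+1})$ is $c^k$ evaluated at stage $i+1-k$, and the Leibniz formula accounts for $\zeta$. In both cases, for small $h$, the constraints have order $q$, and $f_i$ and $g_{ij}$ have uniformly bounded derivatives up to order three.

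We use the following classical facts (Schoenberg, 1973). The Euler–Frobenius polynomial

$$\mathsf E_q(\xi)=q!\sum_{l=0}^{q-1}b_l\xi^l,\qquad b_l=\int_l^{l+1}M_q,$$

has $q-1$ simple negative zeros. The point $-1$ is one of them exactly when $q$ is even. Moreover,

$$\Phi(\xi,a):=\frac{e^a-1}{\xi-e^a}=\sum_{k\ge1}\Gamma_k(\xi)a^k,\qquad\Gamma_k(\xi)=\frac{\mathsf E_k(\xi)}{k!\,(\xi-1)^k}.\tag{12}$$

Let $G_i$ and $D_i$ be the $x$- and $u$-Jacobians of $\sum_k\binom qkc^k$ at $(t_i,z_i^\star;d_i^\star)$. This function equals $(d/dt+1)^qc$ along trajectories. We say that the relative degree is *regular* if $D_iD_i^\top\succeq\alpha I$ for all $i$. We say that the *zero dynamics are stabilizable* if the pair

$$\big(A_i-B_iD_i^+G_i,\ \ B_i(I-D_i^+D_i)\big)$$

is uniformly stabilizable. This pair describes the linearized system when $G_ix_i+D_iu_i$ is held at zero.

**Lemma 6.** Let Assumption 2 hold, with $q$ odd in case (Z). Suppose that the relative degree is regular and the zero dynamics are stabilizable. Then uLICQ holds with a uniform $\beta$ for all $h\le h_0$, where $h_0>0$ is uniform.

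*Proof.* Substitute $u_i=D_i^+(v_i-G_ix_i)+(I-D_i^+D_i)\tilde u_i$ and apply Lemma 5 to the pair above. For any $r$ and $v$, we obtain $z$ with $u_{-1}=0$ and

$$\mathcal Jz=r,\qquad G_ix_i+D_iu_i=v_i,\qquad\|z\|\le C(\|r\|+\|v\|).\tag{13}$$

For $z\in\ker\mathcal J$, let $\bar y_i=\nabla_xc\;x_{i+1}$ be the linearized output. Differentiating the identity in Definition 1 shows that $\mathcal P^{-1}\mathcal Gz=\bar y$ on $\mathcal A$. It suffices to prove the following claim: for every $y$, some $z\in\ker\mathcal J$ satisfies $\bar y=y$ on $\mathcal A$ and $\|z\|\le C\|\mathcal Py\|$. Indeed, one first solves $\mathcal Jz^1=r^\lambda$ by (13) and then applies the claim to $y=\mathcal P^{-1}(r^\eta-\mathcal Gz^1)$.

Take $r=0$ in (13), so that $x_0=0$. Under (Z), extend the linearized output between the nodes by the variational equation, and by zero to $t<0$. On step $j$, its derivatives of orders up to $q$ are bounded by $C|z_j|$, and

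$$(d/dt+1)^q\bar y=v_j+O(h|z_j|).$$

For $k<q$, replacing $M_k$ by $M_q$ in (11) causes an error of at most $Ch\sum_{j=i-q+1}^i|z_j|$. Hence

$$\|\mathcal P\bar y-b*v\|\le Ch\|v\|,\qquad(b*v)_i=\sum_{l=0}^{q-1}b_lv_{i-l},\tag{14}$$

where $v$ is extended by zero. Under (E), $(\Delta^k\bar y)_i=\nabla c^k\,z_{i+1-k}$, so (14) holds with $(b*v)_i=v_{i+1-q}$ instead.

In both cases, the symbol of $b$ has no zero on the unit circle. This is where oddness is used in case (Z). Convolution with $b$ therefore has an inverse on $\ell^2(\mathbb Z)$ whose kernel decays exponentially and does not depend on $h$.

Given $y$, extend $s=\mathcal P\zeta y$ by zero to $\mathbb Z$, and let $v$ be the restriction of $b^{-1}*s$ to $[0,N-1]$. On this range, $b*v-s$ involves only the entries of $b^{-1}*s$ at indices $1-q,\dots,-1$. Since $s_i=0$ for $t_i\le1/2$, its norm is at most $Ce^{-1/(Ch)}\|s\|$. By (14) and Lemma 1, for small $h$,

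$$\|\mathcal P(\zeta y-\bar y)\|\le Ch\|\mathcal Py\|\le\tfrac12\|\mathcal Py\|,\qquad\|z\|\le C\|\mathcal Py\|.$$

Repeat the construction with $\zeta y-\bar y$ in place of $y$, and sum the resulting geometric series. Since $\zeta=1$ on $\mathcal A$, the sum proves the claim. ∎

**Corollary 3.** Suppose that, at a KKT point, uBLH, the multiplier bounds of Assumption 1, and the hypotheses of Lemmas 4 and 6 hold uniformly. Then, for $h\le h_0$, conclusions (a) and (b) of Theorem 1 hold with constants independent of $N$, $h$ and $\mathcal A$.

*Proof.* Lemmas 4 and 6 give the remaining parts of Assumption 1. ∎

### 2.3 Time-Invariant Setting

Corollary 3 leaves out even relative degrees under the zero-order hold. We settle this case for linear systems $\dot x=Ax+Bu$ with one input.

Let $(A,B)$ be controllable, let $Q\succeq0$ with $(A,Q)$ observable, and let $c\in\mathbb R^{n_x}$ be nonzero. Put $m_k=c^\top A^{k-1}B$, and let $q$ be the first index with $m_q\ne0$. The invariant zeros are the $n_x-q$ roots of

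$$p(s)=c^\top\operatorname{adj}(sI-A)B.$$

With $A_h=e^{hA}$ and $B_h=\int_0^he^{tA}B\,dt$, consider

$$\begin{aligned}\min\ &\sum_{i=0}^{N-1}h\big(\tfrac12x_i^\top Qx_i+\tfrac12u_i^2-d_i^\top z_i\big)-d_N^\top x_N\\\text{s.t. }&x_0=d_{-1},\qquad x_{i+1}=A_hx_i+B_hu_i,\\&c^\top x_{i+1}\le y^{\max}_i\quad(t_i\ge1),\end{aligned}\tag{15}$$

where $y_i^{\max}\in\mathbb R\cup\{\infty\}$. For small $h$, we have $c^\top B_h\ne0$, so (15) is feasible and has a unique solution $z(d)$.

We say that *uniform primal EDS* holds with rate $\omega>0$ if there are $\Upsilon,h_0>0$ such that

$$\|z(d)-z(d')\|_t\le\Upsilon\|d-d'\|_t$$

for all $h\le h_0$, all $N$ and $t$, all bounds $y^{\max}$, and all data $d,d'$.

Let $\omega^\star$ be the smallest of the following numbers, with $\omega^\star=\infty$ if there are none:

$$|\operatorname{Re}s|\ \text{ for the roots $s$ of }p,\qquad\text{and}\qquad\frac{|m_{q+1}|}{(q+1)|m_q|}\ \text{ if $q$ is even}.$$

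**Theorem 2.** Uniform primal EDS holds for (15) if and only if $p$ has no root on the imaginary axis and either $q$ is odd or $c^\top A^qB\ne0$. Every admissible rate satisfies $\omega\le\omega^\star$.

*Proof.* The stated condition is equivalent to $\omega^\star>0$.

*Step 1: sampled zeros.* For small $h$, the polynomial $p_h(\xi)=c^\top\operatorname{adj}(\xi I-A_h)B_h$ has degree $n_x-1$. We have $h^{-n_x}p_h(1+hs)\to p(s)$ locally uniformly. By Hurwitz's theorem, each root $s$ of $p$ gives a root $1+hs+o(h)$ of $p_h$. For $\xi$ away from $1$, (12) gives

$$c^\top(\xi I-A_h)^{-1}B_h=h^q\big(m_q\Gamma_q(\xi)+hm_{q+1}\Gamma_{q+1}(\xi)+O(h^2)\big).$$

The other $q-1$ roots of $p_h$ therefore converge to those of $\mathsf E_q$.

Let $q$ be even. We have $\Phi(-1,a)=-\tanh(a/2)$, and the even part of $\partial_\xi\Phi(-1,a)$ is

$$\tfrac12\tanh^2(a/2)=\tfrac12+\partial_a\Phi(-1,a).$$

Comparing coefficients gives $\Gamma_q'(-1)=(q+1)\Gamma_{q+1}(-1)$, which is nonzero because $-1$ is a simple root. By the implicit function theorem, the root of $p_h$ near $-1$ is

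$$-1-\frac{m_{q+1}}{(q+1)m_q}\,h+O(h^2).$$

Consequently, for either parity,

$$\min_{p_h(\xi)=0}\frac{|\log|\xi||}{h}\ \longrightarrow\ \omega^\star\qquad(h\to0).\tag{16}$$

*Step 2: sufficiency.* Suppose $\omega^\star>0$, and fix $\alpha>0$ with $2\alpha<\omega^\star$. The matrices $\bar A=(A_h-I)/h$ and $\bar B=B_h/h$ converge to $A$ and $B$. For small $h$, the sampled system is thus uniformly observable. It can also be steered between any two states in $\lfloor1/h\rfloor$ steps, with controls whose norm is at most $C$ times the size of these states. Lemmas 4 and 5 apply to the problem without inequalities, so (5) holds.

Transform sequences on $\mathbb Z$ by $\hat z(s)=\sum_ihz_ie^{-sih}$, and put $\sigma=(e^{sh}-1)/h$. For a finitely supported trajectory with output $y_i=c^\top x_i$, we have $\hat z=W\hat y$, where

$$W(s)=\frac{U(\sigma)}{h^{-n_x}p_h(e^{sh})},\qquad U(\sigma)=\begin{bmatrix}\operatorname{adj}(\sigma I-\bar A)\bar B\\\det(\sigma I-\bar A)\end{bmatrix}.$$

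By controllability, the limit of $U$ as $h\to0$ has no zero. Hence $|U(\sigma)|\ge(1+|\sigma|)^{n_x}/C$ for small $h$. Since $d\sigma/ds=1+h\sigma$, it follows that $|dU/ds|\le C|U|$. For $|\operatorname{Re}s|\le\alpha$, (16) gives

$$\Big|\frac d{ds}\log p_h(e^{sh})\Big|\le\sum_{p_h(\xi)=0}\frac h{|1-\xi e^{-sh}|}\le C.$$

Thus $|W'|\le C|W|$ in this strip. For real $\kappa$ with $|\kappa|\le\alpha$ and for $\operatorname{Re}s=\kappa$, Gronwall's inequality yields

$$|W(s)-W(s-2\kappa)|\le C|\kappa|\,|W(s-2\kappa)|.\tag{17}$$

Let $z=z(d)-z(d')$, $\delta=d-d'$ and $\psi(t)=e^{\kappa t}$. Put $\Lambda=\|\psi z\|+\|\psi\delta\|$. By steering at both ends, extend $z$ to a finitely supported trajectory on $\mathbb Z$ with $\|\psi z\|_{\mathbb Z}\le C\Lambda$. Here $\|\cdot\|_{\mathbb Z}$ gives every index the weight $h$.

Let $v$ be the inverse transform of $W(s)\hat y(s-2\kappa)$ on the line $\operatorname{Re}s=\kappa$. It is a real trajectory with output $\psi^2y$. By (17) and Parseval's identity,

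$$\|\psi^{-1}v-\psi z\|_{\mathbb Z}\le C|\kappa|\Lambda.$$

Both $\psi^{-1}v$ and $\psi z$ satisfy the dynamics up to a residual of norm $C|\kappa|\Lambda$. The state part of their difference therefore has difference quotients of norm at most $C|\kappa|\Lambda$, and so it is bounded pointwise by $C|\kappa|\Lambda$. In particular, the initial state of $v$ is at most $|\delta_{-1}|+C|\kappa|\Lambda$.

Subtract from $v$ a trajectory that has this initial state and vanishes for $t_i\ge1$. The new $v$ starts at zero, has output $\psi^2y$ at all constrained nodes, and satisfies on $[0,N]$

$$\|\psi^{-1}v-\psi z\|\le C\big(|\kappa|\|\psi z\|+\|\psi\delta\|\big).\tag{18}$$

For small $\varepsilon>0$, the points $z(d)-\varepsilon v$ and $z(d')+\varepsilon v$ are feasible for their respective problems. Indeed, their constrained outputs are convex combinations of those of $z(d)$ and $z(d')$. Adding the two optimality inequalities gives $\langle\mathcal Hz-\delta,v\rangle\le0$. With (18),

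$$\langle\psi z,\mathcal H\psi z\rangle\le C\big(|\kappa|\|\psi z\|^2+\|\psi z\|\|\psi\delta\|+\|\psi\delta\|^2\big).$$

Also $\|\mathcal J\psi z\|\le C(|\kappa|\|\psi z\|+\|\psi\delta\|)$. By (5), $\|\psi z\|\le C\|\psi\delta\|$ for $\kappa=\pm\kappa_0$, where $\kappa_0>0$ is small and uniform.

If $\delta$ is supported in the time interval $[l,l+1)$, the norm of $z$ on $[k,k+1)$ is therefore at most $Ce^{-\kappa_0|k-l|}\|\delta\|$. Change the data on one unit interval at a time and apply Young's convolution inequality. This gives uniform primal EDS with $\omega=\kappa_0/2$.

*Step 3: necessity.* Suppose that EDS holds with rate $\omega$. Fix a small $h$, and suppose that a root $\xi$ of $p_h$ satisfies $\kappa:=|\log|\xi||/h<\omega$. We derive a contradiction. By (16), this proves $\omega\le\omega^\star$. In this step, constants may depend on $h$ but not on $N$.

Let $a$ be the first constrained node, and take $y^{\max}=0$. Choose data whose linear cost is $-h_ic^\top x_i$ for $a\le i\le N$ and which vanish otherwise. The solution is $z=0$, and all inequality multipliers are positive. The constraint gradients are independent because $c^\top B_h\ne0$. Hence small changes of the linear cost leave all constraints active.

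Let $V$ be the space of trajectories with $x_0=0$ and $c^\top x_i=0$ for $i\ge a$. The response to a small cost perturbation $\delta$ is the vector $\Pi\delta\in V$ for which $\mathcal H\Pi\delta-\delta$ is orthogonal to $V$. By linearity, $\|\Pi\delta\|_t\le C\|\delta\|_t$ for all complex $\delta$. Also $\Pi\mathcal Hv=v$ for $v\in V$.

For $i\ge a$, the elements of $V$ obey

$$x_{i+1}=Z_hx_i,\qquad Z_h=A_h-B_h(c^\top B_h)^{-1}c^\top A_h .$$

The characteristic polynomial of $Z_h$ is $s\mapsto s\,p_h(s)/c^\top B_h$, so $\xi$ is an eigenvalue. Let $\bar x$ be an eigenvector, and let $\Theta$ be the spectral projection for $\xi$. Since $\xi\ne0$, the vector $\bar x$ lies in the range of $Z_h$, so $c^\top\bar x=0$.

Take $N=2j$ and $k=j-a$. By controllability, some $v\in V$ has states $\xi^{i-j}\bar x$ for $i\ge a$ and satisfies $|v_i|\le Ce^{\kappa|t_i-t_j|}$ for all $i$. Split $v=v^-+v^+$ into the stages before $j$ and the remaining stages. Since $\kappa<\omega$,

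$$\|v^-\|_{t_{j+k}}+\|v^+\|_{t_{j-k}}\le Ce^{-\omega kh}.$$

Hence the state of $\Pi\mathcal Hv^-$ at stage $j+k$ and the state of $\Pi\mathcal Hv^+$ at stage $j-k$ are both $O(e^{-\omega kh})$. On the range of $\Theta$, the powers $Z_h^{\pm k}$ have norm at most $Ck^{n_x}e^{\kappa kh}$. Project both states with $\Theta$, propagate them to stage $j$, and add. Since $\Pi\mathcal Hv=v$, we obtain

$$|\bar x|\le Ck^{n_x}e^{-(\omega-\kappa)kh}.$$

The right-hand side tends to zero as $j\to\infty$, which is a contradiction. ∎

## 3. Illustrative Examples

Consider first $\ddot y=-a\dot y+u$ with an upper bound on $y$ and with $Q=I$. The system is controllable and observable and has no invariant zeros. We have $q=2$, $m_2=1$ and $m_3=-a$. By Theorem 2, the zero-order hold gives uniform primal EDS exactly when $a\ne0$, and the rate cannot exceed $|a|/3$.

For $a=0$, the mechanism is explicit. Keeping $y=0$ at consecutive nodes forces $u_i=-2\dot y_i/h$, and therefore $\dot y_{i+1}=-\dot y_i$. A velocity perturbation travels along the whole constrained arc without decay. Step 3 above applies with $\xi=-1$, so EDS fails at every step size.

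Next consider the nonlinear system $y^{(q)}=\sin y+u$, with $x=(y,\dots,y^{(q-1)})$, the constraint $y\le0$, the stage cost $|x-d|^2+u^2$ and no terminal cost. For zero data, $w^\star=0$ is a KKT point at which every constraint is active with zero multiplier. We have $\mathcal H_i=2I$ and $D_i=1$. The matrix $A_i-B_iD_i^+G_i$ converges as $h\to0$ to a matrix with characteristic polynomial $(s+1)^q$, so the zero dynamics are stabilizable. Corollary 3 gives EDS on a neighborhood independent of $N$ and of small $h$, whichever constraints the perturbation releases. This holds for every $q$ under Euler's scheme and for every odd $q$ under the zero-order hold.

## 4. Conclusions

Under uniform smoothness and Hessian sign conditions, stabilizability and detectability give EDS with constants that survive mesh refinement. With state constraints, the zero dynamics and the discretization scheme also matter, and the zero-order hold can destroy EDS when the relative degree is even. We have treated constant step sizes and constraints of a common relative degree, and our exact criterion concerns time-invariant linear-quadratic problems with one input. We leave open nonuniform meshes and a criterion for nonlinear systems of even relative degree under the zero-order hold.
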